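# False edges in Hawkes processes fitted with the wrong link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Bayesian algorithms for multivariate Hawkes processes use a sigmoid link function, whichever link generated the data. Simulations suggest that they still find the right connectivity graph. We ask which graph they actually estimate. We first consider stable networks whose interaction functions have small $L_2$-norm. We prove that the fitted functions are close to a pointwise transformation of the true ones, and that interactions of strength $\varepsilon$ create false edges of size only $O(\varepsilon^4)$. The constants do not depend on the dimension, the degrees or the number of bins. Secondly, we compute the coefficient of $\varepsilon^4$, which is already non-zero for a chain of three nodes. As a consequence, Bayesian selection of the graph from a recording of length $T$ is correct when $\varepsilon^{-2}\ll T/\log T\ll\varepsilon^{-8}$, and fails for longer recordings whenever this coefficient is non-zero. Thresholding remains consistent. Finally, we show that a node with many children can have its excitatory effects fitted as inhibitory.

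## 1. Introduction

Multivariate Hawkes processes describe event streams, such as spike trains, in which each event changes the rate of later events. A process $N=(N^1,\dots,N^K)$ with memory $A>0$ has conditional intensity

$$
\lambda_t^k=g_k\Big(\nu_k^0+\sum_{l=1}^K\int_{t-A}^{t^-}h^0_{lk}(t-s)\,dN^l_s\Big),\qquad k=1,\dots,K. \tag{1}
$$

The main object of interest is often the *connectivity graph*. It has an edge $l\to k$ when $h^0_{lk}\neq0$, and it encodes Granger causality (Eichler et al., 2017).

The link functions $g_k$ are rarely known. Scalable Bayesian methods replace them by a sigmoid, for which a data augmentation gives closed-form variational updates (Donner and Opper, 2018; Zhou et al., 2022). Sulem et al. (2022) build two graph estimators on this augmentation. One maximises the evidence lower bound (ELBO) over graphs, and the other thresholds the norms of the functions fitted with the complete graph. In their last simulation, the data are generated with other links. The interaction functions are then poorly estimated, yet thresholding recovers the graph almost exactly, with the right signs. This leads to our question: *which graph does a Hawkes model with the wrong link estimate?*

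To our knowledge, existing theory does not address it. Bayesian guarantees for Hawkes processes assume a well-specified link (Donnet et al., 2020; Sulem et al., 2022, 2024; Rousseau et al., 2025; Duverger and Rousseau, 2026). Under mis-specification, estimators converge to a Kullback–Leibler projection of the truth (Berk, 1966; White, 1982; Wang and Blei, 2019; and Wei et al., 2021, for linear Hawkes processes), but these results do not describe its graph.

In regression, a wrong link only rescales the coefficients if the design is Gaussian or elliptical (Brillinger, 1983; Li and Duan, 1989). Here the design is the past of a point process, and their argument does not apply. Das and Fiete (2020) observe numerically that model mismatch creates false connections in strongly recurrent networks. Jung and Lee (2026) compute the false edges that an unobserved common signal creates in the best linear predictor. Those are of second order in the strength of the signal.

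We make the following contributions.

- First, we bound the distance between the fitted functions and an explicit transformation of the true ones (Theorem 2). On absent edges, the error caused by the link is of fourth order. The bound is dimension-free, requires no sparsity, and allows the interaction matrix to have any spectral norm below one.
- Secondly, we show that the fourth order is exact, by computing the leading coefficient for an arbitrary graph (Theorem 3). We also show that, without a condition on outgoing interactions, a fitted edge can have the wrong sign (Theorem 4).
- Finally, we apply these results to the two estimators of Sulem et al. (2022). We find the order of the observation time at which graph selection breaks down, for the ELBO and for the exact posterior. Thresholding, although introduced to save computation, has no such limit (Theorem 6).

**Outline.** Section 2 describes the setting. Section 3 studies the Kullback–Leibler projection, and Section 4 the variational procedures. All proofs are in Appendix A.

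**Notations.** We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|_p$ for the $L_p$-norm of a function of time. The symbols $\mathbb P$ and $\mathbb E$ refer to the true stationary process. For $p,p'>0$, we set $\kappa(p,p')=p\log(p/p')-p+p'$. We write $a\ll b$ when $a/b\to0$.

## 2. Inference of Hawkes processes under a mis-specified link

### 2.1 The true process and the working model

Let $N$ be a stationary process with intensity (1), where the $h^0_{lk}$ vanish outside $(0,A]$. Let $\mu_k=\mathbb E\lambda^k_0<\infty$, and let $\bar\nu_k=\nu^0_k+\sum_l\mu_l\int h^0_{lk}$ be the mean input of node $k$. The statistician uses the link

$$
\phi(y)=\theta\,\big(1+e^{-\alpha(y-\eta)}\big)^{-1},\qquad\theta,\alpha>0.
$$

**Assumption 1.** There are constants $L,L',a,b>0$ and $\rho\in(0,1)$ such that, for all $l,k$:

- (i) $g_k$ is positive and $C^3$, $|g_k'|\le L$, and the first three derivatives of $g_k$ and of $\log g_k$ are bounded by $L'$;
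- (ii) the matrix $S=(L\|h^0_{lk}\|_1)_{l,k}$ has spectral norm at most $\rho$;
- (iii) $\|h^0_{lk}\|_\infty\le a$, and $b\le g_k\le\theta-b$ on $[\bar\nu_k-a,\bar\nu_k+a]$.

Condition (i) holds for softplus links and for all sigmoids. It also covers the ReLU link when $h^0\ge0$ and $\nu^0_k>0$, since that link can then be modified below $\nu_k^0$. Condition (ii) is a standard stability condition. Condition (iii) says that the working link can reach the typical values of the true intensity. The true intensity may be unbounded.

The likelihood factorises over nodes, so we fix a node $k$ throughout. We encode its possible parent sets by $\delta\in\{0,1\}^K$, and denote the true one by $\delta^0$. Divide $(0,A]$ into $J$ equal bins, and let $P$ be the operator that averages a function over each bin. Fix $B\ge1+\phi^{-1}(\theta-b)-\phi^{-1}(b)$.

The model $\mathcal F_\delta$ consists of all $f=(\nu,(h_{lk})_l)$ such that $\nu\in\mathbb R$, $Ph_{lk}=h_{lk}$ and $\|h_{lk}\|_\infty\le B\delta_l$. Let $\lambda_t(f)$ be the intensity (1) of node $k$ with parameter $f$ and link $\phi$. A *pseudo-true parameter* $f^*=(\nu^*,(h^*_{lk})_l)$ is a minimiser over $\mathcal F_\delta$ of the Kullback–Leibler rate

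$$
R(f)=\mathbb E\,\kappa\big(\lambda^k_0,\lambda_0(f)\big). \tag{2}
$$

This function need not be convex, and our results apply to every minimiser. Unless stated otherwise, $\delta$ is the complete set $\mathbf 1=(1,\dots,1)$.

### 2.2 Variational Bayes inference

Given an observation on $[-A,T]$, the log-likelihood is $L_T(f)=\int_0^T\log\lambda_t(f)\,dN^k_t-\int_0^T\lambda_t(f)\,dt$. We use a fixed positive prior on $\delta$. Given $\delta$, the prior $\Pi_\delta$ is supported on $\mathcal F_\delta\cap\{|\nu|\le B'\}$, where its density is bounded above and away from zero. A truncated Gaussian is an example. We take $B'$ large enough that $|\nu^*|\le B'-1$ for the pseudo-true parameters under consideration.

The augmentation, recalled in Appendix A.5, writes $e^{L_T(f)}=\int e^{L^A_T(f,z)}\,d\mathbb P_A(z)$ for a latent variable $z$. The mean-field method computes

$$
\mathrm{ELBO}(\delta)=\sup_{Q_1,Q_2}\Big\{\mathbb E_{Q_1\otimes Q_2}L_T^A(f,z)-KL(Q_2\|\mathbb P_A)-KL(Q_1\|\Pi_\delta)\Big\}. \tag{3}
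$$

The variational posterior $\hat Q_\delta$ is the factor $Q_1$ of any pair that attains this supremum to within 1. The two graph estimators are

$$
\hat\delta^{MS}\in\arg\max_\delta\mathrm{ELBO}(\delta),\qquad\hat\delta^{TH}_l=\mathbb 1\big\{\mathbb E_{\hat Q_{\mathbf 1}}\|h_{lk}\|_1>\eta_0\big\},
$$

where $\eta_0>0$ is a threshold.

## 3. Theoretical properties of the pseudo-true parameter

### 3.1 A dimension-free bound

We measure the strength of the interactions and the binning error by

$$
v_k=\sum_l\|h^0_{lk}\|_2^2,\qquad v=\max_j\max\Big(v_j,\sum_l\|h^0_{jl}\|_2^2\Big),\qquad\omega_k^2=\sum_l\|h^0_{lk}-Ph^0_{lk}\|_2^2. \tag{4}
$$

Let $\Psi_k=\phi^{-1}\circ g_k$, defined where $g_k<\theta$. On $(0,A]$, set

$$
h^\flat_{lk}=\phi^{-1}\big(P[g_k(\bar\nu_k+h^0_{lk})]\big)-\Psi_k(\bar\nu_k). \tag{5}
$$

This function is zero when the edge $l\to k$ is absent.

**Theorem 2.** *There exist $v_0,C>0$, depending only on $\phi,L,L',a,b,\rho$ and $B$, with the following property. Suppose that Assumption 1 holds, that $v\le v_0$ and that $\delta\ge\delta^0$. Then the set of pseudo-true parameters in $\mathcal F_\delta$ is non-empty and compact. Each of its elements satisfies, for all $l$ and everywhere on $(0,A]$,*

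$$
|h^*_{lk}-h^\flat_{lk}|\le C\big(v\,P|h^0_{lk}|+v\,v_k+\sqrt v\,\omega_k\big). \tag{6}
$$

The proof is in Appendix A.2. We make three remarks.

Firstly, the constants do not depend on $K$, $A$ or $J$. The last term of (6) therefore vanishes as $J\to\infty$. It is exactly zero for histogram truths, in which case $h^\flat_{lk}=\Psi_k(\bar\nu_k+h^0_{lk})-\Psi_k(\bar\nu_k)$. The same scalar map then distorts all the incoming functions, at all lags. If $\omega_k=0$ and $g_k'\ge b$ on $[\bar\nu_k-a,\bar\nu_k+a]$, then, after adjusting $v_0$ and $C$,

$$
|h^*_{lk}|\le Cvv_k\ \text{ where }h^0_{lk}=0,\qquad\operatorname{sign}(h^0_{lk})\,h^*_{lk}\ge C^{-1}|h^0_{lk}|-Cvv_k\ \text{ elsewhere}. \tag{7}
$$

The values can thus be far from the truth while the support and the signs remain visible. This is the pattern that Sulem et al. (2022) observe.

Secondly, $v$ is small in three different regimes. The table gives the heights of the fitted functions when $\omega_k=0$.

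| Regime | $v$ | True edges | False edges |
|---|---|---|---|
| Bounded degrees, amplitude $\varepsilon\to0$ | $\varepsilon^2$ | $\varepsilon$ | $O(\varepsilon^4)$ |
| Bounded degrees, fixed amplitude, $A\to0$ | $A$ | $1$ | $O(A^2)$ |
| Degrees $d\to\infty$, amplitude of order $1/d$ | $1/d$ | $1/d$ | $O(1/d^2)$ |

Thirdly, the product $vv_k$ has a simple origin. The fit absorbs the part of $\lambda^k$ that is linear in the events. It leaves a residual of size $v_k$ that is orthogonal to the linear statistics of the model. An absent parent correlates with this residual mainly through its own nonlinear dependence on the other events, which has size $v$. Products of two errors arise in the same way in orthogonal semiparametric estimation (Robinson, 1988; Chernozhukov et al., 2018).

### 3.2 Exact order of the false edges

We now fix $K$, $A$, $J$, links satisfying Assumption 1(i), and backgrounds such that $r_l:=g_l(\nu^0_l)\in(b,\theta-b)$. We take $h^0_{lk}=\varepsilon h_{lk}$, where the $h_{lk}=Ph_{lk}$ are fixed, and let $\varepsilon\to0$. We call this the *weak-coupling setting*. Theorem 2 applies for small $\varepsilon$, with fixed constants.

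Let $\mathbb X=[K]\times(-\infty,0)$, and let $dx$ be the product of counting and Lebesgue measure. For $x=(l,t)$, we write $t_x=t$, $r_x=r_l$, and so on. For $y=(j,t')$, we write $h(x,y)=h_{lj}(t'-t)$. The operator $P$ acts on $\mathbb X$ by averaging over the *cells* $\{l\}\times[-iA/J,-(i-1)A/J)$, $i\ge1$.

Let $u(x)=h(x,(k,0))$, $\beta_l=(\log g_l)'(\nu^0_l)$ and $\chi_l=(\log g_l)''(\nu^0_l)$. Define

$$
\tilde h(x,z)=\beta_xh(z,x)+\beta_zh(x,z),\qquad p_1(x)=\int h(z,x)u(z)r_z\,dz,\qquad p_2(x)=\int\tilde h(x,z)u(z)r_z\,dz,
$$

$$
\Lambda(x)=p_2(x)^2+\chi_xp_1(x)^2+2\int\Big[\chi_zh(x,z)p_1(z)+\tilde h(x,z)(p_2-Pp_2)(z)\Big]u(z)r_z\,dz. \tag{8}
$$

**Theorem 3.** *In the weak-coupling setting, suppose that $h_{lk}=0$. Then every choice of pseudo-true parameters satisfies*

$$
h^*_{lk}(s)=\frac{\varepsilon^4}2\,\Psi_k''(\nu^0_k)\,(P\Lambda)(l,-s)+o(\varepsilon^4),\qquad s\in(0,A].
$$

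The proof is in Appendix A.3. The working link enters only through $\Psi_k''$, and $\Lambda(l,\cdot)$ vanishes unless $l$ is adjacent to a parent of $k$. For the chain $1\to2\to3$, only the first term of (8) remains, and

$$
h^*_{13}=\frac{\varepsilon^4}2\,\Psi_3''(\nu^0_3)\,g_2'(\nu^0_2)^2\,P\big[(h_{12}*h_{23})^2\big]+o(\varepsilon^4)\quad\text{on }(0,A]. \tag{9}
$$

Now $\Psi_3''$ vanishes on an interval only if $g_3$ equals $\phi$ there, up to an affine change of its argument. Any other link therefore creates a false shortcut for suitable backgrounds. In particular, the order of the term $vv_k$ in (6) cannot be improved.

### 3.3 Sign reversal by a hub

Theorem 2 restricts the outgoing interactions of each node, through $v$ and $S$. Small incoming interactions alone are not enough.

Let $N^1$ be a Poisson process of fixed rate. Let the nodes $2,\dots,K$ share a background $\nu^0$ and a link $g$ satisfying Assumption 1(i). Let their only input be $h^0_{1k}=a\mathbb 1_{(0,A]}$. Put $p_n=g(\nu^0+na)$, and assume that $p_0<p_1<p_2<\theta$ and $p_2-2p_1+p_0\ne0$. Let $(c_0,c_1,c_2)$ be the solution of

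$$
y_n:=\phi^{-1}(p_n)=c_0+c_1n+c_2p_n,\qquad n=0,1,2.
$$

Explicitly,

$$
c_1=\frac{(p_1-p_0)(p_2-p_1)}{p_2-2p_1+p_0}\Big(\frac{y_1-y_0}{p_1-p_0}-\frac{y_2-y_1}{p_2-p_1}\Big). \tag{10}
$$

**Theorem 4.** *Let $B\ge|c_1|$ and $k\ge2$. Suppose that $A\to0$, $JA\to\infty$ and $KA^3/J\to\infty$. Then pseudo-true parameters eventually exist, and they satisfy*

$$
\frac1A\int_0^A|h^*_{1k}(s)-c_1|\,ds\to0.
$$

*If $g$ is strictly convex and $p_0\ge\theta/2$, then $c_1<0$.*

The last claim follows from (10), because $\phi^{-1}$ is strictly convex on $[\theta/2,\theta)$. The rest is proved in Appendix A.4. With a softplus link, every edge of this purely excitatory network can thus be fitted as inhibitory, although $\max_jv_j=a^2A\to0$. The children of the hub jointly supply a nonlinear feature that the working link lacks. The fit uses this feature and corrects its linear part through the true edge.

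## 4. Application to the variational procedures

For a fixed process, the variational posterior concentrates on the pseudo-true parameters. This is an instance of the classical argument of Berk (1966), adapted to the augmentation.

**Proposition 5.** *Under the assumptions of Theorem 2, the $\hat Q_\delta$-mean distance from $f$ to the set of pseudo-true parameters tends to zero in probability as $T\to\infty$. If (7) holds and*

$$
CAvv_k<\eta_0<C^{-1}\min_{l:\,\delta^0_l=1}\|h^0_{lk}\|_1-CAvv_k,
$$

*then $\mathbb P(\hat\delta^{TH}=\delta^0)\to1$.*

To compare the two estimators, we let the coupling decrease as the recording grows.

**Theorem 6.** *In the weak-coupling setting, suppose that $g_k'(\nu^0_k)>0$. Let $T\to\infty$ and $\varepsilon\to0$, with $T/\log T\gg\varepsilon^{-2}$.*

- *(a) If $\varepsilon^4+\sqrt{\log T/T}\ll\eta_0\ll\varepsilon$, then $\mathbb P(\hat\delta^{TH}=\delta^0)\to1$.*
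- *(b) If $T/\log T\ll\varepsilon^{-8}$, then $\mathbb P(\hat\delta^{MS}=\delta^0)\to1$.*
- *(c) If $T/\log T\gg\varepsilon^{-8}$, then $\mathbb P(\hat\delta^{MS}_l=1)\to1$ for every absent edge $l\to k$ whose coefficient in Theorem 3 is not identically zero.*

*Moreover, the exact posterior probability of $\{\delta=\delta^0\}$ in case (b), and of $\{\delta_l=1\}$ in case (c), tends to one in probability.*

Both results are proved in Appendix A.5. The failure in (c) is not caused by the variational approximation. The false edges do improve the fit, and a long enough recording reveals this.

## 5. Discussion

A wrong link does change the graph that a Hawkes model estimates. In weakly coupled networks, however, the change appears only at fourth order. This leaves a wide range of valid thresholds, and a long range of observation times over which Bayesian selection is correct.

Our results have several limits. The constant $v_0$ is not explicit, so Theorem 2 does not certify a particular data set. The ReLU link with inhibition is not covered. Section 4 keeps $K$ and $J$ fixed and concerns the global optimum of the ELBO, which coordinate ascent may not reach. Finally, we do not know the exact out-degree at which signs begin to reverse.

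## Appendix A. Proofs

### A.1 Technical lemmas

In A.1 and A.2, Assumption 1 holds and $v\le v_0\le1$. We decrease $v_0$ finitely many times. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities listed in Theorem 2.

Under (i) and (ii), there is a unique stationary law with finite mean intensity. It can be realised as an adapted, shift-equivariant function of a Poisson random measure (Brémaud and Massoulié, 1996, Theorem 7 and its proof). Hence $N$ is ergodic and has a trivial remote past. In this construction, $N$ is contained in the linear Hawkes process with backgrounds $g_l(\nu_l^0)$ and kernels $L|h^0_{lj}|$. Its counts on bounded intervals therefore have a finite exponential moment (Hansen et al., 2015, Proposition 2).

We view $N$ as a subset of $\mathbb X$, with the notation of Section 3.2, and we use the following conventions.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb X)$. A *test function* is bounded and has bounded support.
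- $N(f)=\sum_{x\in N}f(x)$ and $\tilde N(f)=N(f)-\mathbb EN(f)$. With $h_y=h^0(\cdot,y)$, we have $\lambda_y=g_y(\bar\nu_y+\tilde N(h_y))$.
- $M(dx)=N(dx)-\lambda_x\,dx$, and $\mathbb E_x$ is the conditional expectation given the points before time $t_x$.
- A functional $G$ is *local* if it depends only on the points in a bounded interval and is bounded by a polynomial in their number. We set $D_xG=G(N+x)-G(N)$, where $N+x$ has an extra point at $x$.
- $\|G\|_{\mathbb P}^2=\mathbb EG^2$ and $\|G\|_*^2=\sup_z\mathbb E[(1+\lambda_z)G^2]$.

Let $Wf(x)=L\int|h^0(x,y)|f(y)\,dy$. Young's inequality with (ii), and the Cauchy–Schwarz inequality with (4), give

$$
\|Wf\|\le\rho\|f\|,\qquad\|Wf\|_\infty+\|W^\top f\|_\infty\lesssim\sqrt v\,\|f\|. \tag{11}
$$

Put $q=2/(1+\rho)$, so that $q>1$ and $q\rho<1$. Define

$$
Z_x(t)=\prod_{y\in N,\ t_y\le t}\Big(1+\frac{D_x\lambda_y}{\lambda_y}\Big)\exp\Big(-\int_{t_y\le t}D_x\lambda_y\,dy\Big),\qquad Z_x=Z_x(0^-),\qquad Z_{x,y}=Z_x(t_y^-).
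$$

This is a stochastic exponential, so that $Z_x-1=\int Z_{x,y}(D_x\lambda_y/\lambda_y)\,M(dy)$. Since $g_y$ and $\log g_y$ are Lipschitz, $(D_x\lambda_y)^2/\lambda_y\lesssim h^0(x,y)^2$. Localisation and Gronwall's lemma give $\mathbb E_xZ_x(t)^2\le e^{Cv}$. Hence, for $Z=Z_x$ or $Z=Z_{x,y}$,

$$
\mathbb E_xZ=1,\qquad\mathbb E_xZ^2\le q^2,\qquad\mathbb E_x(Z-1)^2\lesssim v. \tag{12}
$$

The first lemma rests on a Clark–Ocone formula, as in Flint and Torrisi (2017). Poincaré inequalities were derived from such formulas by Flint et al. (2019). We prove the version that we need.

**Lemma 7.** *Let $G$ be local, and set $\nabla_xG=\mathbb E_x[Z_xG(N+x)-G(N)]$. For every test function $f$ and every $x$,*

$$
\mathbb E[G\,N(f)]=\int f(x)\,\mathbb E[\lambda_xZ_xG(N+x)]\,dx, \tag{13}
$$

$$
\nabla_xG=\mathbb E_x[Z_xD_xG]+\int\mathbb E_x[Z_{x,y}\,D_x\lambda_y\,\nabla_yG]\,dy. \tag{14}
$$

*If $\|D_xG\|_*\le d(x)$ for all $x$, then*

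$$
\operatorname{Var}G\le\int\mathbb E[(1+\lambda_x)(\nabla_xG)^2]\,dx\lesssim\|d\|^2. \tag{15}
$$

*Proof.* Given the points before time $-r$, the process on $[-r,0)$ has density $\prod_{y\in N}\lambda_y\,\exp\int(1-\lambda_y)\,dy$ with respect to the unit Poisson law (Jacod, 1975). Adding a point $x$ multiplies this density by $\lambda_xZ_x$. Mecke's formula now gives (13). It gives the same identity for bounded predictable $f$ of bounded support, with $f(x)$ inside the expectation. For such $f$,

$$
\mathbb E\Big[G\int f\,dM\Big]=\int\mathbb E[f(x)\lambda_x\nabla_xG]\,dx.
$$

By martingale representation (Jacod, 1975) and triviality of the remote past, $G-\mathbb EG$ is a stochastic integral against $M$. The last display identifies its integrand:

$$
G=\mathbb EG+\int\nabla_xG\,M(dx).
$$

The isometry gives the first inequality in (15). Applied to the second term of $\nabla_xG=\mathbb E_x[Z_xD_xG]+\mathbb E_x[(Z_x-1)G]$, it also gives (14).

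Fix $x$. For $t_y\ge t_x$, put $s(y)=\mathbb E[(1+\lambda_x)(\nabla_yG)^2]^{1/2}$, which is bounded in $y$. By (14), (12) and the conditional Cauchy–Schwarz inequality, $s\le qd+qWs$ on $[K]\times[t_x,0)$. On this set, $W$ is a Volterra operator with bounded kernel, so $(qW)^js\to0$. Therefore $s(x)\le q\sum_{j\ge0}(qW)^jd(x)$. As a function of $x$, the right side has norm at most $q\|d\|/(1-q\rho)$. ∎

**Lemma 8.** *Let $f$ be a test function.*

*(a) We have $\mu_l\asymp1$ for all $l$, and $\|\tilde N(f)\|_*\lesssim\|f\|$.*

*(b) Let $\zeta:\mathbb R\to\mathbb R$ have an $O(1)$-Lipschitz derivative, and put*

$$
G=\zeta(\tilde N(f))-\zeta(0)-\tilde N\big(\zeta\circ f-\zeta(0)\big).
$$

*Then $|D_xG|\lesssim|f(x)|\,|\tilde N(f)|$ and $\|G\|_{\mathbb P}\lesssim\|f\|^2$.*

*Proof.* (a) Let $\bar\mu=\max_l\mu_l$. By (15), $\|\tilde N(f)\|_{\mathbb P}^2\lesssim(1+\bar\mu)\|f\|^2$. Taking $f=h_z$ gives $|\mu_z-g_z(\bar\nu_z)|\lesssim\sqrt{v(1+\bar\mu)}$. By (iii), $\bar\mu\lesssim1$, and then $\mu_z\ge b/2$.

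Let $\Gamma(f)=\|\tilde N(f)\|_*^2$ and $\Gamma=\sup_z\Gamma(h_z)$. Both are finite by stationarity. The product $G=\tilde N(h_z)\tilde N(f)$ satisfies $(\mathbb EG)^2\lesssim\|f\|^2$ and

$$
D_xG=h_z(x)\tilde N(f)+f(x)\tilde N(h_z)+h_z(x)f(x).
$$

So (15) gives $\mathbb EG^2\lesssim v\Gamma(f)+(1+\Gamma)\|f\|^2$. Since $1+\lambda_z\lesssim1+\tilde N(h_z)^2$, the same bound holds for $\Gamma(f)$. For small $v$, we obtain $\Gamma(f)\lesssim(1+\Gamma)\|f\|^2$. Taking $f=h_z$ gives $\Gamma\lesssim(1+\Gamma)v$, and so $\Gamma\lesssim1$.

(b) We have $D_xG=\zeta(\tilde N(f)+f(x))-\zeta(\tilde N(f))-\zeta(f(x))+\zeta(0)$, which gives the first bound. By (a) and (15), $\operatorname{Var}G\lesssim\|f\|^4$. By Taylor's formula, $|\mathbb EG|\lesssim\|f\|^2$. ∎

### A.2 Proof of Theorem 2

Write $g=g_k$, $\bar\nu=\bar\nu_k$, $\bar y=\Psi_k(\bar\nu)$, $\omega=\omega_k$ and $\tau=v_k+\omega$. Since $\omega\le\sqrt{v_k}$, we have $\tau\lesssim\sqrt{v_k}$. For $x=(l,t)$, let $u(x)$, $u^\flat(x)$ and $u^*(x)$ be the values at $-t$ of $h^0_{lk}$, $h^\flat_{lk}$ and $h^*_{lk}$. Put $X=\bar\nu+\tilde N(u)$, so that $\lambda^k_0=g(X)$.

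**Step 1: the residual is small.** We have $|u^\flat|\le B-1$ and $|u^\flat|\lesssim P|u|$. So $Y^\flat=\bar y+\tilde N(u^\flat)$ is the linear predictor of some $f^\flat\in\mathcal F_\delta$. By Lemma 8(b), $g(X)-\phi(Y^\flat)$ is within $O(v_k)$, in $\|\cdot\|_{\mathbb P}$, of

$$
\tilde N\big(g(\bar\nu+u)-\phi(\bar y+u^\flat)\big)=\tilde N\big((I-P)g(\bar\nu+u)\big).
$$

The function $(I-P)g(\bar\nu+u)$ has norm at most $L\omega$. Hence $\|g(X)-\phi(Y^\flat)\|_{\mathbb P}\lesssim\tau$. The same argument applies to $\log g$ and $\log\phi$, because the logarithm is Lipschitz on $[b,\theta]$. Since $\kappa(p,p')\le(p-p')\log(p/p')$, we get $R(f^\flat)\lesssim\tau^2$.

Now consider any sequence in $\mathcal F_\delta$. By Fatou's lemma, $R\to\infty$ if $\nu\to-\infty$, and $\liminf R\ge\mathbb E\kappa(g(X),\theta)\gtrsim1$ if $\nu\to+\infty$. As $R$ is continuous, its minimisers form a non-empty compact set. Fix one, and put $Y=\nu^*+N(u^*)$.

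We have $(p-p')^2\le2(p+p')\kappa(p,p')$. On the event $|X-\bar\nu|\le a+1$, this gives $(g(X)-\phi(Y))^2\lesssim\kappa(g(X),\phi(Y))$. On its complement, $|g(X)-\phi(Y)|\lesssim\zeta(X-\bar\nu)$, where $\zeta(y)=(|y|-a)_+^2$. Since $\zeta\circ u=0$, Lemma 8(b) gives $\|\zeta(X-\bar\nu)\|_{\mathbb P}\lesssim v_k$. Therefore

$$
\|g(X)-\phi(Y)\|_{\mathbb P}\lesssim\tau. \tag{16}
$$

**Step 2: optimality conditions.** Define

$$
\psi(w,y)=(g(w)-\phi(y))\frac{\phi'(y)}{\phi(y)}=\alpha\,(g(w)-\phi(y))\Big(1-\frac{\phi(y)}\theta\Big),\qquad F=\psi(X,Y),
$$

$$
m(x)=\mathbb ED_xF,\qquad c(x)=\mathbb E[\lambda_xZ_xF(N+x)],\qquad H=|u|+|u^*|.
$$

By (16), $\|F\|_{\mathbb P}\lesssim\tau$. Optimality in $\nu$ gives $\mathbb EF=0$. By (13), $\langle c,f\rangle=\mathbb E[F\tilde N(f)]$ for test functions $f$, so $c\in L_2(\mathbb X)$ by Lemma 8(a). The derivative of $R$ with respect to the value of $u^*$ on a cell is minus the integral of $c$ over that cell.

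Let $U=|X-\bar\nu|+|\phi(Y)-\phi(\bar y)|$. By (16), $\|U\|_{\mathbb P}\lesssim\sqrt{v_k}$. Moreover,

$$
F=\alpha\Big(1-\frac{\phi(\bar y)}\theta\Big)\big[g'(\bar\nu)(X-\bar\nu)-(\phi(Y)-\phi(\bar y))\big]+O(U^2).
$$

Taking expectations gives $\mathbb E\phi(Y)-\phi(\bar y)=O(v_k)$.

The derivatives of $\psi$ of orders one to three are $O(1+|w-\bar\nu|)$, and $D_xF=\psi(X+u(x),Y+u^*(x))-\psi(X,Y)$. It follows that

$$
D_xF=\psi(\bar\nu+u(x),\bar y+u^*(x))+a_1(X-\bar\nu)+a_2(\phi(Y)-\phi(\bar y))+O\big(H(x)\min(U,U^2)\big),
$$

with deterministic coefficients $a_1,a_2=O(H(x))$. Indeed, for $U\le b/2$ this is Taylor's formula in the variables $(X,\phi(Y))$. For $U>b/2$, every term is $O(H(x)U)$. We take variances, and then take expectations and average over cells. By (5), this gives

$$
\|D_xF-m(x)\|_{\mathbb P}\lesssim\sqrt{v_k}\,H(x),\qquad Pm=-\gamma\,(u^*-u^\flat)+O(v_kPH), \tag{17}
$$

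where $\gamma\asymp1$ is a positive function.

We claim that

$$
Pm\cdot Pc\le0\ \text{ everywhere},\qquad\langle m,c\rangle\le C\omega\|c\|. \tag{18}
$$

There are three kinds of cells.

- On a cell that is not part of the model, $u=u^*=0$, so $m=0$.
- On a cell of the model with $|u^*|<B$, optimality gives $Pc=0$.
- If $u^*=B$, optimality gives $Pc\ge0$, while (17) and $u^\flat\le B-1$ give $Pm<0$. The case $u^*=-B$ is symmetric.

This proves the first claim. Next, $m(x)=\mathbb E\psi(X+u(x),Y+u^*(x))$, and $\psi$ is $\alpha L$-Lipschitz in its first argument. Replacing $u$ by $Pu$ yields a function that is constant on cells, so $\|m-Pm\|\lesssim\omega$. The second claim follows.

**Step 3: two linear equations.** Let $W_0$ be the integral operator with kernel

$$
w_0(x,y)=g_y(\bar\nu_y+h^0(x,y))-g_y(\bar\nu_y).
$$

This kernel is dominated by that of $W$. By Lemma 8, $\|D_x\lambda_y-w_0(x,y)\|_{\mathbb P}\lesssim\sqrt v\,|h^0(x,y)|$.

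Put $\tilde m(x)=\mathbb E\nabla_xF$ and $s(x)=\|\nabla_xF-\tilde m(x)\|_{\mathbb P}$. Both lie in $L_2(\mathbb X)$, by (15) and the bound $\|D_xF\|_*\lesssim H(x)$. From (14) and (12),

$$
\begin{aligned}
\nabla_xF-m(x)-W_0\tilde m(x)={}&\mathbb E_x[Z_x(D_xF-m(x))]+\int\tilde m(y)\,\mathbb E_x[Z_{x,y}(D_x\lambda_y-w_0(x,y))]\,dy\\
&+\int\mathbb E_x[Z_{x,y}D_x\lambda_y\,(\nabla_yF-\tilde m(y))]\,dy.
\end{aligned}
$$

The norm $\|\cdot\|_{\mathbb P}$ of the left side is at least $s(x)$. Call its expectation $e_1(x)$. When computing $e_1$, we may replace $Z_x$ by $Z_x-1$ in the first term, and $Z_{x,y}D_x\lambda_y$ by $Z_{x,y}D_x\lambda_y-w_0(x,y)$ in the third, since the other factors are centred. By (12) and (17),

$$
\begin{gathered}
s\le C\sqrt{v_k}\,H+C\sqrt v\,W|\tilde m|+qWs,\\
(I-W_0)\tilde m=m+e_1,\qquad|e_1|\lesssim\sqrt v\,\big(\sqrt{v_k}\,H+W|\tilde m|+Ws\big).
\end{gathered} \tag{19}
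$$

For the second equation, write $c(x)=\mathbb E[\lambda_xF]+\mathbb E[\lambda_x\nabla_xF]$. Lemma 8(b) gives

$$
\lambda_x=g_x(\bar\nu_x)+\tilde N(w_0(\cdot,x))+\xi_x,\qquad\|\xi_x\|_{\mathbb P}\lesssim v,\qquad\|D_z\xi_x\|_*\lesssim\sqrt v\,|h^0(z,x)|.
$$

Thus $\mathbb E[\lambda_xF]=W_0^\top c(x)+e_0(x)$, where $e_0(x)=\operatorname{Cov}(\xi_x,F)=O(v\tau)$.

For a test function $f$, the local functional $G=\int f(x)\xi_x\,dx$ satisfies $\|D_zG\|_*\lesssim\sqrt v\,W|f|(z)$. By (15), $|\langle e_0,f\rangle|=|\operatorname{Cov}(G,F)|\lesssim\sqrt v\,\tau\|f\|$. Finally, $|\operatorname{Cov}(\lambda_x,\nabla_xF)|\lesssim\sqrt v\,s(x)$. Altogether,

$$
(I-W_0^\top)c=\mu\tilde m+e_2,\qquad|e_2|\lesssim|e_0|+\sqrt v\,s,\qquad\|e_0\|_\infty\lesssim v\tau,\qquad\|e_0\|\lesssim\sqrt v\,\tau. \tag{20}
$$

**Step 4: bounds in $L_2$.** Let $E=\|e_1\|+\|e_2\|$. Since $q\rho<1$, (19) and (20) give

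$$
\|s\|\lesssim\sqrt{v_k}\,\|H\|+\sqrt v\,\|\tilde m\|,\qquad E\lesssim\sqrt v\,\big(\tau+\sqrt{v_k}\,\|H\|+\|\tilde m\|\big).
$$

Put $\tilde c=(I-W_0^\top)c$, so that $\|\tilde c\|\asymp\|c\|$. The two linear equations yield

$$
\langle m,c\rangle=\langle\tilde m,\tilde c\rangle-\langle e_1,c\rangle=\langle\mu^{-1}\tilde c,\tilde c\rangle-\langle\mu^{-1}e_2,\tilde c\rangle-\langle e_1,c\rangle.
$$

With (18), this gives $\|c\|\lesssim E+\omega$. The same equations then give $\|\tilde m\|+\|m\|\lesssim E+\omega$. By (17), $|u^*|\lesssim P|u|+|Pm|$, so $\|H\|\lesssim\sqrt{v_k}+E$. Substituting, we find $E\lesssim\sqrt v\,(\tau+E)$, and hence $E\lesssim\sqrt v\,\tau$. We conclude that

$$
\|c\|+\|\tilde m\|\lesssim\sqrt v\,v_k+\omega,\qquad\|s\|\lesssim\tau. \tag{21}
$$

**Step 5: pointwise bounds.** Let $\Delta=vv_k+\sqrt v\,\omega$, so that $v\tau\le\Delta\le\tau$. By (11) and (21),

$$
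W|\tilde m|+W^\top|c|\lesssim\Delta,\qquad Ws\lesssim\sqrt v\,\tau.
$$

By (19) and (20), it follows that $\sqrt v\,s+|e_1|+|e_2|\lesssim vH+\Delta$. The two linear equations now read $c=\mu m+O(vH+\Delta)$.

We average over cells. Since $Pm\cdot Pc\le0$, we get $|Pm|\lesssim vPH+\Delta$. By (17),

$$
|u^*-u^\flat|\lesssim vPH+\Delta\lesssim vP|u|+v|u^*-u^\flat|+\Delta.
$$

For small $v$, this is (6). ∎

### A.3 Proof of Theorem 3

We keep the notation of A.2, except that $h$ and $u$ are now unscaled, as in Section 3.2. Constants may depend on all the fixed quantities.

Let $n$ be the number of points in $[K]\times[-3A,0)$. We write $\tilde O(\varepsilon^j)$ for a functional bounded on all configurations by $C\varepsilon^j(1+n)^Ce^{C\varepsilon n}$. Estimates are uniform in $x\in[K]\times[-2A,0)$.

Since $\mathbb E|\lambda_x-r_x|=O(\varepsilon)$, thinning shows that $N$ converges in total variation, on bounded intervals, to the Poisson process with rates $r_l$. By domination, $n$ has an exponential moment that is bounded uniformly in small $\varepsilon$. The expectations below therefore converge to their Poisson values.

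**Expansion of the residual.** Write $\Psi,\Psi',\Psi''$ for the values of $\Psi_k$ and its derivatives at $\nu^0_k$, and put $\bar u=\int u(x)r_x\,dx$. Then $\bar\nu=\nu^0_k+\varepsilon\bar u+O(\varepsilon^2)$, and Theorem 2 gives

$$
u^*=\varepsilon\Psi'u+\varepsilon^2\Psi''\big(\bar uu+u^2/2\big)+O(\varepsilon^3).
$$

The event that $[-A,0)$ contains no point has probability bounded below. On this event, $X=\nu^0_k$ and $Y=\nu^*$, so (16) gives $\nu^*=\Psi+O(\varepsilon^2)$.

Put $\gamma_0=\phi'(\Psi)^2/\phi(\Psi)$ and $\vartheta=\gamma_0\Psi''/2$. We expand $g(X)$ and $\phi(Y)$ to second order, and use $g''(\nu^0_k)=\phi''(\Psi)\Psi'^2+\phi'(\Psi)\Psi''$. This gives

$$
F=a_\varepsilon+\varepsilon^2\vartheta\,\mathcal I+\tilde O(\varepsilon^3),\qquad\mathcal I=(N(u)-\bar u)^2-N(u^2), \tag{22}
$$

for a constant $a_\varepsilon$. Since $\mathbb EF=0$ and $\mathbb E\mathcal I\to0$, we have $a_\varepsilon=o(\varepsilon^2)$. From (22),

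$$
D_xF=2\varepsilon^2\vartheta\,u(x)(N(u)-\bar u)+\tilde O(\varepsilon^3).
$$

**Expansion of $\pi_x=\lambda_xZ_x$.** We have

$$
\log\pi_x=\log\lambda_x+\sum_{y\in N}D_x\log\lambda_y-\int D_x\lambda_y\,dy.
$$

Taylor's formula in $\varepsilon$, for a fixed configuration, gives

$$
\pi_x=r_x\Big[1+\varepsilon\big(N(\tilde h(x,\cdot))+b_x\big)+\varepsilon^2G_x\Big]+\tilde O(\varepsilon^3).
$$

Here $b_x$ is deterministic, and $G_x$ is a quadratic functional of $N$ with

$$
D_zD_{z'}G_x=\tilde h(x,z)\tilde h(x,z')+\chi_xh(z,x)h(z',x)+\chi_zh(x,z)h(z',z)+\chi_{z'}h(x,z')h(z,z').
$$

Under the Poisson law, Mecke's formula shows that $G_x\mathcal I$ has expectation

$$
\Lambda_0(x):=\iint D_zD_{z'}G_x\;u(z)u(z')\,r_zr_{z'}\,dz\,dz'=p_2(x)^2+\chi_xp_1(x)^2+2\int\chi_zh(x,z)p_1(z)u(z)r_z\,dz.
$$

Using $\mathbb EF=0$ and (13), we obtain

$$
\mathbb E[\pi_xF]=r_x\Big[\varepsilon\int\tilde h(x,z)c(z)\,dz+\varepsilon^4\vartheta\Lambda_0(x)\Big]+o(\varepsilon^4). \tag{23}
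$$

This is $O(\varepsilon^4)$, because $\|c\|=O(\varepsilon^3)$ by (21).

**Conclusion.** We have $c(x)=\mathbb E[\pi_xF]+\mathbb E[\pi_xD_xF]$ and $\mathbb E\pi_x=\mu_x$. The expansions of $\pi_x$ and $D_xF$ give

$$
\mathbb E[\pi_xD_xF]=\mu_xm(x)+2\varepsilon^3\vartheta\,r_xu(x)p_2(x)+o(\varepsilon^3).
$$

The functions $\mu m$ and $u$ are constant on cells. The constraints are inactive, so $Pc=0$ on $[K]\times[-A,0)$. Applying $I-P$ there gives

$$
c=2\varepsilon^3\vartheta\,r\,u\,(p_2-Pp_2)+o(\varepsilon^3).
$$

This also holds on $[K]\times[-2A,-A)$, where $u=0$ and $D_xF=0$. Inserting it into (23) yields $\mathbb E[\pi_xF]=\varepsilon^4\vartheta\,r_x\Lambda(x)+o(\varepsilon^4)$.

Finally, let $x=(l,t)$ with $h_{lk}=0$ and $t\ge-A$. Then $u(x)=0$, and $u^*(x)=O(\varepsilon^4)$ by Theorem 2. So $D_xF=u^*(x)(-\gamma_0+\tilde O(\varepsilon))$, and

$$
0=Pc(x)=r_x\big[\varepsilon^4\vartheta\,P\Lambda(x)-\gamma_0u^*(x)\big]+o(\varepsilon^4).
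$$

Since $\vartheta/\gamma_0=\Psi''/2$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Let $n_t=N^1[t-A,t)$. Given $N^1$, the other components are independent Poisson processes with intensity $p_{n_t}$.

**A parameter with small risk.** Take $\nu=c_0$ and $h_{1k}=c_1$. For $l\ge2$, let $h_{lk}$ equal $c_2J/((K-1)A)$ on the first bin and zero elsewhere. This parameter eventually lies in $\mathcal F_{\mathbf 1}$.

Consider the event that $n_0\le2$ and that $N^1$ has no point in $[-A/J,0)\cup[-A-A/J,-A)$. On this event, given $N^1$, the linear predictor has mean $y_{n_0}$ and variance $O(J/(KA))$. Also, $\kappa(p_j,\phi(y))\lesssim(y-y_j)^2$ for $j\le2$ and all $y$. Outside this event, the conditional expectation of the loss is $O((1+N^1[-2A,0))^2)$. Hence

$$
\inf R\lesssim\frac J{KA}+\frac AJ+A^3=o(A^2).
$$

Minimisers exist by the argument of Step 1 in A.2. Let $Y$ be the linear predictor of one of them.

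**Conditioning on the hub.** For $j=0,1,2$, let $\mathcal E_j$ be the event that $N^1$ has $j$ points in $[-A,0)$ and none in $[-2A,-A)$. Since $\mathbb P(\mathcal E_j)\asymp A^j$ and $R(f^*)=o(A^2)$, we have $Y\to y_j$ in probability given $\mathcal E_j$.

On $\mathcal E_0$, the variable $Y$ is a constant plus a compound Poisson variable. Its jumps are bounded by $B$, and its variance is $V=p_0\sum_{l\ge2}\|h^*_{lk}\|_2^2$. Since $1-\cos t\ge t^2/3$ for $|t|\le1$,

$$
\big|\mathbb E[e^{iY/B}\mid\mathcal E_0]\big|\le e^{-V/(3B^2)}.
$$

The left side tends to one, so $V\to0$. On each $\mathcal E_j$, we have $\operatorname{Var}(Y\mid N^1)\le p_2V/p_0$. Therefore $\mathbb E[Y\mid N^1]\to y_j$ in probability given $\mathcal E_j$.

Put $\Theta(s)=\int_0^s\sum_{l\ge2}h^*_{lk}$ and $\Phi=h^*_{1k}+(p_1-p_0)\Theta$. Given $\mathcal E_j$, the lags of the hub points are independent and uniform on $(0,A]$. Call them $s$ and $s'$. The three limits read

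$$
\begin{aligned}
\nu^*+p_0\Theta(A)&\to y_0,\\
\nu^*+p_0\Theta(A)+\Phi(s)&\to y_1,\\
\nu^*+p_0\Theta(A)+\Phi(s)+\Phi(s')+(p_2-2p_1+p_0)\,\Theta(s\wedge s')&\to y_2.
\end{aligned}
$$

Hence $\Phi(s)\to y_1-y_0$ and $\Theta(s\wedge s')\to c_2$ in probability. The law of $(s\wedge s')/A$ is fixed and equivalent to the uniform law, so $\Theta(s)\to c_2$ as well. Thus $h^*_{1k}(s)\to y_1-y_0-c_2(p_1-p_0)=c_1$ in probability. Since $|h^*_{1k}|\le B$, the convergence also holds in mean. ∎

### A.5 Proofs of Proposition 5 and Theorem 6

We identify $f$ with its vector of coefficients, with Euclidean norm $|f|$. Uniform statements refer to the compact set where $|\nu|\le B'$.

**Two bounds on the ELBO.** Put $x_t(f)=\alpha(\phi^{-1}(\lambda_t(f))-\eta)$, which is affine in $f$, and $G(w,x)=-wx^2/2+x/2-\log2$. We recall the augmentation (Sulem et al., 2022, Appendix B). Under $\mathbb P_A$, the events $T_i$ of $N^k$ and the points $\bar T_j$ of a Poisson process of rate $\theta$ on $[0,T]$ carry independent Pólya–Gamma marks $w_i$ and $\bar w_j$. The augmented log-likelihood is

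$$
L^A_T(f,z)=\sum_i\big[\log\theta+G(w_i,x_{T_i}(f))\big]+\sum_jG(\bar w_j,-x_{\bar T_j}(f)).
$$

By Jensen's inequality, $\mathbb E_{Q_2}L^A_T(f,z)-KL(Q_2\|\mathbb P_A)\le L_T(f)$. Equality holds when $Q_2$ is the conditional law of $z$ given $f$ and $N$.

Choose this conditional law at $f^*$, and call the left side $\ell_T(f)$. It is a quadratic polynomial with $\ell_T\le L_T$ and $\ell_T(f^*)=L_T(f^*)$. So the two gradients agree at $f^*$. Under this law, the marks have mean at most $1/4$ and the latent points have rate at most $\theta$. The Hessian of $\ell_T$ is therefore bounded by $C\int_0^T(1+n_t)^2(dN^k_t+dt)$, where $n_t$ now counts all the points in $[t-A,t)$. For every $Q_1$,

$$
\mathbb E_{Q_1}\ell_T-KL(Q_1\|\Pi_\delta)\le\mathrm{ELBO}(\delta)\le\log\int e^{L_T}d\Pi_\delta. \tag{24}
$$

Suppose that $f^*\in\mathcal F_\delta$, and let $Q_1$ be the prior conditioned on $|f-f^*|\le1/T$. The derivatives of $\ell_T$ are $O_P(T)$, and $\mathrm{ELBO}(\delta)\le\mathbb E_{\hat Q_\delta}L_T+1$. So (24) gives

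$$
\mathbb E_{\hat Q_\delta}[L_T(f^*)-L_T(f)]\le O_P(\log T). \tag{25}
$$

**Proof of Proposition 5.** By the ergodic theorem, $T^{-1}(L_T(f^*)-L_T(f))\to R(f)-R(f^*)$ for each $f$. The convergence is uniform in probability, since the gradient of $L_T/T$ is uniformly $O_P(1)$. By (25), $\mathbb E_{\hat Q_\delta}[R(f)-R(f^*)]\to0$ in probability. Continuity of $R$ and compactness give the first claim. The second follows by integrating (7). ∎

**Proof of Theorem 6.** Let $f^*$ be pseudo-true for the complete set. By A.3, it is an interior point and tends to $f^\circ=(\Psi,0)$.

For fixed $f$, the function $L_T$ and its derivatives are sums of two kinds of terms. The first are martingale integrals, whose variance is $O(T)$. The second are time integrals of a shifted local functional. After shifting $[0,T]$ to $[-T,0]$, inequality (15) applies to them with $d=C\mathbb 1_{\{t_x\ge-T-A\}}$. Their variance is therefore also $O(T)$, uniformly in $f$ and $\varepsilon$. The same reasoning shows that the Hessian of $\ell_T$ is bounded by $CT$ with probability tending to one.

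The gradient of $L_T$ at $f^*$ has mean zero, so it is $O_P(\sqrt T)$. The derivatives of $L_T/T$ up to order three are uniformly $O_P(1)$. Hence $L_T/T$ and its Hessian converge, uniformly and in probability, to the function

$$
f\mapsto\mathbb E_{\mathrm{Poisson}}\big[r_k\log\lambda_0(f)-\lambda_0(f)\big]
$$

and its Hessian. In the limit, the cell counts are independent and non-degenerate. So this function has the unique maximiser $f^\circ$, where its Hessian is negative definite.

We use Taylor's formula near $f^\circ$, and uniform convergence elsewhere. For some $c_*>0$, with probability tending to one and uniformly in $f$,

$$
-CT|f-f^*|^2-O_P(1)\le\ell_T(f)-L_T(f^*)\le L_T(f)-L_T(f^*)\le-c_*T|f-f^*|^2+O_P(1). \tag{26}
$$

By (25) and (26), $\mathbb E_{\hat Q_{\mathbf 1}}|f-f^*|=O_P(\sqrt{\log T/T})$. By Theorem 2, $\|h^*_{lk}\|_1$ is of order $\varepsilon$ on true edges and is $O(\varepsilon^4)$ on absent ones. This proves (a).

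Let $f^\delta$ be the coordinate projection of $f^*$ onto $\mathcal F_\delta$. Put $\Delta_\delta=|f^*-f^\delta|$ and $d_\delta=1+J\sum_l\delta_l$. In (24), take for $Q_1$ the prior conditioned on $|f-f^\delta|\le T^{-1/2}$. Since $|f-f^*|^2=\Delta_\delta^2+|f-f^\delta|^2$ on $\mathcal F_\delta$, (26) gives

$$
-CT\Delta_\delta^2-O_P(1)\le\mathrm{ELBO}(\delta)-L_T(f^*)+\frac{d_\delta}2\log T\le-c_*T\Delta_\delta^2+O_P(1).
$$

The same bounds hold with $\log\int e^{L_T}d\Pi_\delta$ in place of the ELBO, so what follows also applies to the exact posterior.

In case (b), $T\Delta_{\delta^0}^2=O(T\varepsilon^8)=o(\log T)$. A strict superset of $\delta^0$ then loses at least $(J/2-o_P(1))\log T$ against $\delta^0$. A set that misses a true parent has $T\Delta_\delta^2\gtrsim T\varepsilon^2\gg\log T$, so it also loses by a diverging amount.

In case (c), Theorem 3 gives $T\Delta_\delta^2\gtrsim T\varepsilon^8\gg\log T$ whenever $\delta_l=0$. Every such $\delta$ therefore loses by a diverging amount against the complete set, for which $\Delta_{\mathbf 1}=0$. ∎
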